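# Filtered Markovian Projection over Long Times: A Counterexample and a Sharp Averaged Bound for Stochastic Reaction Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The filtered Markovian projection (FMP) of Ben Hammouda, Chupin, Münker and Tempone replaces a partially observed stochastic reaction network (SRN) by a smaller one with the same marginal filter. Its error bound grows exponentially with time, and one might expect a time-uniform bound when the full filter has one. We show that this is false. We construct an SRN with four species and bounded propensities whose full filter tolerates truncation and small relative propensity errors, uniformly in time and in the observed trajectory. For every truncation level and almost every trajectory, its projected filter has an almost maximal error at arbitrarily large times, even with exact propensities. Without truncation, suitably chosen but arbitrarily small propensity errors cause an error of order one. We then determine what survives on average, for bounded propensities, model-generated observations and no truncation. If the full filter forgets in time $\tau$, in the sense of variance decay, and the total projected propensity is at most $\Lambda$, then relative propensity errors bounded by $\varepsilon\le1/2$ cause a time-averaged root mean square error $O((1+\Lambda\tau)\varepsilon)$. This bound is independent of the horizon and the number of states, and it is sharp for large $\Lambda\tau$.

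## 1 Introduction

This paper studies the long-time accuracy of a dimensionality reduction method for partially observed Stochastic Reaction Networks (SRNs). The question is whether a reduction that preserves the marginal filter also preserves its tolerance to numerical errors.

The method is the Filtered Markovian Projection (FMP) of [1], which builds on [2, 15]. The resulting Conditional Markovian Projection (CMP) filter estimates the projected propensities with particles. It then solves the reduced equations on a truncated state space by the Filtered Finite State Projection (FFSP) [9]. The reduction is exact [1, Theorem 3.1], and propensity errors of size $\varepsilon$ cause an error $O(\varepsilon)$ on a fixed time interval [1, Theorem 3.3]. The constant comes from Grönwall's inequality and grows exponentially with time. The authors name sharper bounds as a direction for further work.

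For unreduced filters, stability assumptions remove this growth [4, 7]. Recent results cover contracting signals [14] and non-compact Feynman–Kac models confined by their potentials [10]. These results do not transfer directly to the FMP. Its errors are propagated by the projected dynamics, whose stability is a separate matter from that of the full model.

The closest earlier work on this distinction concerns lifts of stationary Markov chains without observations. A chain can mix quadratically faster than its projection [11], and conductance limits the speed-up [6]; see [13] for diffusions. In filtering, the projected chain is nonstationary, depends on the data, and is reweighted by the likelihood.

The contributions of this work are the following.

1. We construct an SRN whose full filter has time-uniform error bounds and whose projected filter does not (Theorem 2.1). Both truncation and arbitrarily small propensity errors can produce errors of order one. Hence stability of the full filter does not make the analysis of [1] uniform in time.
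2. For bounded propensities and model-generated observations, we show that the FMP inherits variance decay with at most a quadratic loss in time (Theorem 3.3). This is a conditional counterpart of the lifting bound.
3. Under the same assumptions, and without truncation, we bound the time-averaged effect of relative propensity errors (Theorem 3.4). A matching example shows that both bounds are optimal up to absolute constants (Theorem 3.5).

The rest of this section fixes notation. Section 2 presents the counterexample, Section 3 gives the averaged bounds, and Section 4 discusses their scope. The appendices contain the proofs.

### 1.1 Filtering for Stochastic Reaction Networks

An SRN is a Markov chain $Z=(X,Y)$ on a countable set of copy-number vectors. Reaction $j\in\{1,\dots,J\}$ adds $(\nu_{x,j},\nu_{y,j})$ to the state at rate $a_j(x,y)$. **Throughout, the propensities $a_j$ are bounded.** The component $Y$ is observed, $Y(0)$ is deterministic, and $\mathcal Y_t=\sigma(Y(s),s\le t)$. Measures are row vectors, and $\mu(f)=\sum_x\mu(x)f(x)$.

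The filter $\pi_t(x)=\mathbb P(X(t)=x\mid\mathcal Y_t)$ is the normalization of a measure $\rho_t$ with $\rho_0=\pi_0$. Between observed jumps,

$$\frac{d}{dt}\rho_t(x)=\sum_{j:\,\nu_{y,j}=0}a_j(x-\nu_{x,j},y(t))\,\rho_t(x-\nu_{x,j})-\sum_{j}a_j(x,y(t))\,\rho_t(x).\tag{1}$$

At an observed jump,

$$\rho_{t}(x)=\sum_{j:\,\nu_{y,j}=y(t)-y(t^-)}a_j(x-\nu_{x,j},y(t^-))\,\rho_{t^-}(x-\nu_{x,j}).\tag{2}$$

Here $\rho_t$ is the joint density of $X(t)$ and the observed jump times and values.

### 1.2 The Projected Filter and Its Approximations

Write $X=(X',X'')$, where $X'$ contains the species of interest, and let $\pi_t'$ be the $X'$-marginal of $\pi_t$. For the reactions that change $(X',Y)$, the FMP propensities are

$$\tilde a_j(x',t)=\frac{\sum_{x''}a_j(x',x'',y(t^-))\,\pi_{t^-}(x',x'')}{\pi'_{t^-}(x')},\qquad \frac00:=0.$$

Summing (1)–(2) over $x''$ shows that the marginal of $\rho_t$ solves (1)–(2) with propensities $\tilde a_j$; this is the argument of [1, Theorem 3.1]. Since $\tilde a_j$ depends only on past observations, these propensities define a jump process $(\tilde X,\tilde Y)$. It satisfies

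$$\big(\tilde X(t),\tilde Y|_{[0,t]}\big)\overset{d}{=}\big(X'(t),Y|_{[0,t]}\big)\qquad\text{for each }t.\tag{3}$$

We use $\mathcal Y_t$ for the observation history in either model.

We consider two approximations.

- An *$\varepsilon$-perturbation*, with $0\le\varepsilon<1$, multiplies each propensity by a factor in $[1-\varepsilon,1+\varepsilon]$. The factor may depend measurably on the reaction, state, time and observed past.
- A *truncation*, as in the FFSP, sets the unnormalized solution to zero outside a finite set.

Approximate solutions are always normalized. Errors are measured in $\ell^1$, so the largest possible error is $2$.

## 2 Failure of Time-Uniform Accuracy

The example is a discrete version of the two-state model of filament growth [12]. A filament grows from a nucleation site in one of two directions. Its signed length $X'=x\in\mathbb Z$ is the quantity of interest. Its mode $X''=g\in\{0,1\}$, shrinking or growing, is projected out. The process starts at $o=(0,0)$, which is the only state that emits an observed signal.

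With $\alpha=1-\delta$ and $\beta=1+\delta$, the transitions are:

| Transition | Rate |
|---|---|
| $(x,1)\to(x+\operatorname{sgn}x,1)$, for $x\ne0$ | $u$ |
| $(0,1)\to(\pm1,1)$ | $u/2$ each |
| $(x,0)\to(x-\operatorname{sgn}x,0)$, for $x\neq0$ | $u$ |
| $(x,0)\to(x,1)$ | $\alpha$ |
| $(x,1)\to(x,0)$ | $\beta$ |
| $Y\to Y+1$, in state $o$ | $\kappa$ |

This is an SRN with seven reactions and the four copy numbers $(x^+,x^-,g,Y)$.

Let $\pi^{\varepsilon,N}$ be the full filter computed with an $\varepsilon$-perturbation and truncated to $|x|\le N$. Define $\tilde\pi^{\varepsilon,N}$ in the same way for the projected network. Here $N\ge1$, and $N=\infty$ means no truncation. In particular, $\tilde\pi^{0,N}$ is the CMP filter without sampling or time-discretization error. Let $A(t)$ be the time since the last emission, or since time $0$ if there has been none.

**Theorem 2.1 (Loss of time-uniform accuracy).** *For every $\delta\in(0,1/8)$ there are rates $u,\kappa$ and constants $C,c,\varepsilon_0>0$ such that the following hold for every observed trajectory.*

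*(i) For every $N\le\infty$ and every $\varepsilon$-perturbation of the full network with $\varepsilon\le\varepsilon_0$,*
$$\sup_{t\ge0}\|\pi_t-\pi_t^{\varepsilon,N}\|_1\le C(\varepsilon+e^{-cN}).$$

*(ii) For every $N<\infty$ and every $\varepsilon$-perturbation of the projected network with $0\le\varepsilon\le\varepsilon_0$,*
$$\|\pi'_t-\tilde\pi_t^{\varepsilon,N}\|_1\ge2-8\delta\qquad\text{whenever }A(t)\ge CN.$$

*(iii) For every $\varepsilon\in(0,1)$ there are an $\varepsilon$-perturbation of the projected network and a deterministic number $t_\varepsilon$ such that*
$$\|\pi'_t-\tilde\pi_t^{\varepsilon,\infty}\|_1\ge1-4\delta\qquad\text{whenever }A(t)=t_\varepsilon.$$

*For almost every trajectory generated by the network, the conditions on $A(t)$ in (ii) and (iii) hold at arbitrarily large times.*

*Proof.* See Appendix A. ∎

In (ii), the two filters reach opposite conclusions. After a long silence, the true probability that the filament is absent is at most $3\delta$. The projected filter reports at least $1-\delta$.

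The mechanism is as follows. During a silence, $\pi_t$ converges to a quasi-stationary distribution with a geometric tail. In the full network, this tail is supplied from the origin by long periods of growth. The projection removes the persistence of the mode and leaves a random walk with a strong inward drift. The correct marginal remains a solution only because mass keeps arriving from ever more distant states. Truncation cuts off this supply.

Nonuniqueness of quasi-stationary distributions [18] and selection of fronts by a cutoff [3] are classical. The point here is that an exact projection creates this instability in a problem that did not have it.

**Remark 2.2.** Part (iii) shows that the $O(\varepsilon)$ in [1, Theorem 3.3] cannot be replaced by any time-independent bound that vanishes with $\varepsilon$. Part (ii) also reverses the saving in states. On the trajectory $y\equiv0$, keeping the error below $1$ up to time $T$ requires $N>T/C$ after projection. The full FFSP reaches a tolerance $\mathrm{TOL}$ at all times with $N=O(\log(1/\mathrm{TOL}))$.

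## 3 Sharp Bounds on Average

The errors in Theorem 2.1 appear after rare, long silences. We now return to general networks and average over time and over observations generated by the model. The stability assumption is a variance decay property, in the spirit of [16].

**Definition 3.1.** A number $\tau>0$ is a *forgetting time* of the full network if, for every $s\ge0$, almost surely and for all $\varphi\in L^2(\pi'_s)$,

$$\mathbb E\Big[\operatorname{Var}\Big(\mathbb E\big[\varphi(X'(s))\mid X'(s+\tau),\mathcal Y_{s+\tau}\big]\,\Big|\,\mathcal Y_{s+\tau}\Big)\,\Big|\,\mathcal Y_s\Big]\le\frac14\operatorname{Var}_{\pi_s'}(\varphi).\tag{4}$$

Forgetting times of the projected network are defined with $\tilde X$ in place of $X'$.

If the filter is reweighted by $\varphi$ at time $s$, the innermost expectation is the reweighting that remains at time $s+\tau$. A Doeblin condition is sufficient for (4).

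**Lemma 3.2.** *Suppose there are $t_0,p>0$ and a distribution $\chi$ such that, from every initial state,*
$$\mathbb P(\text{no observed jump in }[0,t_0],\ X(t_0)\in\cdot)\ge p\,\chi(\cdot).$$
*Then $t_0\lceil(\log4)/p\rceil$ is a forgetting time for every choice of $X'$, including $X'=X$.*

*Proof.* See Appendix D. ∎

### 3.1 Error Analysis

Assume that, for all states, times and observed trajectories,

$$\sum_j\tilde a_j(x',t)\le\Lambda.\tag{5}$$

Given a forgetting time $\tau$, put $K=84+1024\Lambda\tau$.

**Theorem 3.3 (Inheritance of forgetting).** *If (5) holds and $\tau$ is a forgetting time of the full network, then $\lceil K\log4\rceil\tau$ is a forgetting time of the projected network.*

*Proof.* See Appendix B. ∎

Let $\tilde\pi^\varepsilon$ be the untruncated projected filter computed with an $\varepsilon$-perturbation, and define

$$\mathcal E_T=\Big(\frac1T\int_0^T\mathbb E\|\pi'_t-\tilde\pi_t^\varepsilon\|_1^2\,dt\Big)^{1/2}.$$

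**Theorem 3.4 (Time-averaged sensitivity).** *Under the assumptions of Theorem 3.3, every $\varepsilon$-perturbation with $\varepsilon\le1/2$ satisfies*
$$\sup_{T>0}\mathcal E_T^2\le200K\Lambda\tau\,\varepsilon^2.$$
*In particular, $\mathcal E_T\le C(1+\Lambda\tau)\varepsilon$ with an absolute constant $C$.*

*Proof.* See Appendix C. ∎

Neither bound involves the number of states or a lower bound on the observed propensities.

### 3.2 Optimality

**Theorem 3.5 (Sharpness).** *There are absolute constants $C,c>0$ such that, whenever $\Lambda\tau\ge C$, some finite network satisfies (5), has forgetting time $\tau$, and has the following properties.*

*(i) Every forgetting time of its projection is at least $c\Lambda\tau^2$.*

*(ii) For each $\varepsilon\le1/2$, some $\varepsilon$-perturbation of its projection gives $\lim_{T\to\infty}\mathcal E_T\ge c\min\{1,\Lambda\tau\varepsilon\}$.*

*(iii) For each $\varepsilon\le1/2$ and every $\varepsilon$-perturbation of the full network, the corresponding error of the full filter is at most $C\sqrt{\Lambda\tau}\,\varepsilon$ for all $T$.*

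*Proof.* See Appendix D, which uses a continuous-time version of the persistent walk of [11]. ∎

Thus projection can square the averaged sensitivity constant. The example uses no observations, so for given $\Lambda$ and $\tau$, informative observations do not worsen the order of the worst case.

## 4 Conclusions

The FMP reproduces the marginal filter exactly, but it need not reproduce its stability. The fixed-horizon statements of [1] are unaffected by our example. However, neither the truncation error nor the projection error admits a vanishing bound that is uniform in time along a trajectory, even when the full filter admits one. On average and under variance decay, the optimal sensitivity constant has order $\Lambda\tau$ when $\Lambda\tau$ is large.

Theorem 3.4 assumes a uniform relative error and no truncation. Particle estimates need not have such an error in rarely visited states, so an averaged bound for the complete CMP algorithm is not established here.

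## Appendix A. Proof of Theorem 2.1

An emission resets each filter in the theorem to the point mass at $o$, or at $0$ after projection. It therefore suffices to prove (i)–(iii) for $y\equiv0$, where $A(t)=t$.

Let $\mathcal L$ be the generator of $(x,g)$. Equation (1) becomes $\dot\rho_t=\rho_t\mathcal A$, where $\mathcal A=\mathcal L-\kappa1_o$. All matrices below have bounded entries and connect only neighboring states. They act boundedly on $\ell^1$ with any exponential weight, which justifies the differentiations. The constants $C,c$ may depend on $\delta$ and $u$.

### A.1 Eigenvectors and Parameters

For $s\in[0,2\delta]$, put $z=1+s/u$. Let $-\gamma(s)$ be the largest eigenvalue, and $(1,\eta(s))^\top$ the corresponding positive eigenvector, of

$$M(s)=\begin{pmatrix}-\alpha-s/z&\alpha\\ \beta&s-\beta\end{pmatrix}.$$

Since $u(z-1)=s$ and $u(1-1/z)=s/z$, the function $\phi_s(x,g)=z^{|x|}\eta(s)^g$ satisfies

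$$\mathcal L\phi_s=-\gamma(s)\phi_s+(s/z)1_o.\tag{6}$$

As $u\to\infty$, uniformly in $s$,

$$\gamma(s)\to\gamma_\infty(s)=1-\sqrt{1-\delta^2+(s-\delta)^2},\qquad \eta(s)\to1+\frac{s-\gamma_\infty(s)}{\alpha}.$$

The limit of $\eta$ equals $1$ at $s=0$ and is strictly increasing, because $|\gamma_\infty'|<1$.

Write $z_i=1+s_i/u$ and set

$$s_0=\delta/2,\qquad s_1=\delta,\qquad\theta=\gamma(s_0),\qquad\kappa=s_0/z_0,\qquad h=\phi_{s_0}.$$

By (6), $\mathcal Ah=-\theta h$. Moreover, $\theta\to\theta_\infty\in(0,3\delta^2/4)$. For large $u$ we have $\gamma(2\delta)<\theta<\gamma(\delta)$. Hence there is $s_2\in(\delta,2\delta)$ with $\gamma(s_2)=\theta$, and $s_2\to3\delta/2$.

Put $q=1/z_2$ and $Q=(\beta-\theta-s_2)/\alpha$. Then $(Q,1)$ is a left eigenvector of $M(s_2)$ with eigenvalue $-\theta$. Define

$$\ell(0,1)=1,\quad \ell(o)=\frac{u+\beta-\theta}{\alpha},\quad \ell(x,1)=\frac{q^{|x|}}2,\quad\ell(x,0)=\frac{Qq^{|x|}}2\quad(x\ne0).$$

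Substitution gives $\ell(\mathcal A+\theta)=0$ at every state other than $o$. The equation also holds at $o$, because $\ell(\mathcal A+\theta)h=0$; this pairing converges absolutely since $qz_0<1$.

Let $\pi_\infty$ be the normalization of $\ell$. Summing the eigenvalue equation gives $\kappa\pi_\infty(o)=\theta$. Therefore

$$\pi'_\infty(0)=\frac\theta\kappa\Big(1+\frac1{\ell(o)}\Big)\longrightarrow\frac{2\theta_\infty}{\delta}<\frac{3\delta}{2}.$$

The projected propensities computed from $\pi_\infty$ are as follows. At $x\neq0$, the outward and inward rates are

$$b=\frac u{1+Q},\qquad d=Qb.$$

At $x=0$, the total outward rate is $u/(1+\ell(o))\le1$. Put

$$\zeta=\sqrt Q,\qquad\Gamma=(\sqrt d-\sqrt b)^2-\zeta-1.$$

As $u\to\infty$, we have $q\to1$ and $Q\to(1-\delta/2-\theta_\infty)/(1-\delta)>1$. Thus $\Gamma\to\infty$. We now fix $u$ so large that

$$0<\theta<\gamma(s_1),\quad1<\eta(s_0)<\eta(s_1),\quad Qq^2>1,\quad\pi'_\infty(0)\le2\delta,\quad\Gamma\ge4/\delta.\tag{7}$$

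### A.2 Proof of (i)

We use the Doob transform $\mathcal L^hf=h^{-1}(\mathcal A+\theta)(hf)$, a standard tool in quasi-stationarity [5]. It is an irreducible generator with bounded rates. Denote its semigroup by $P_t^h$. Its stationary distribution is $\mu_\infty\propto\ell h$.

Let $W=\phi_{s_1}/h$ and $V=\sqrt W$. By (7), $W\ge1$ increases in $g$ and grows exponentially in $|x|$. With $c_1=\gamma(s_1)-\theta$, equation (6) and concavity of the square root give

$$\mathcal L^hW\le-c_1W+1,\qquad\mathcal L^hV\le-\tfrac12c_1V+1.$$

We apply the Foster–Lyapunov theorem [17, Theorems 6.1 and 7.1]. For an irreducible countable chain, such a drift inequality with $V\ge1$ having finite sublevel sets implies $\|P_t^h(i,\cdot)-\mu_\infty\|_1\le Ce^{-ct}V(i)$. Consequently,

$$\|SP_t^h\|_1\le Ce^{-ct}|S|(V)\qquad\text{for signed measures with }S(1)=0.\tag{8}$$

Let $\mu_t$ be the normalization of $h\pi_t^{\varepsilon,N}$. Let $\mathcal A_t^\varepsilon$ be the perturbed matrix, and set $B_tf=h^{-1}(\mathcal A^\varepsilon_t-\mathcal A)(hf)$. The entries of $B_t$ are at most $C\varepsilon$ in absolute value. Then

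$$\dot\mu_t=\mu_t\mathcal L^h+S_t,\qquad S_t=\mu_tB_t-J_t-(\mu_tB_t-J_t)(1)\,\mu_t.$$

Here $J_t\ge0$ is the flux discarded by truncation. It is supported on $(\pm(N+1),1)$, has mass at most $C\mu_t(|x|=N)$, and vanishes if $N=\infty$.

For finite $N$ we have $W(N+1,1)\ge\mu_t(W)$, so the terms containing $J_t$ contribute nonpositively to $S_t(W)$. Hence

$$\frac d{dt}\mu_t(W)\le-(c_1-C\varepsilon)\mu_t(W)+1.$$

For small $\varepsilon_0$, this gives $\sup_t\mu_t(W)\le C$, uniformly in $N$. It follows that $J_t(V)\le CV(N,0)/W(N,0)\le Ce^{-cN}$, and therefore

$$|S_t|(V)\le C(\varepsilon+e^{-cN}).$$

Duhamel's formula and (8) yield

$$\sup_t\|\mu_t-P_t^h(o,\cdot)\|_1\le C(\varepsilon+e^{-cN}).$$

To recover the filters, divide both measures by $h\ge1$ and normalize. The exact normalizer $P_t^h(1/h)(o)$ is continuous, positive, and has a positive limit. It is thus bounded below, and (i) follows. Applying the same step to $P_t^h(o,\cdot)$ and $\mu_\infty$ gives

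$$\|\pi_t-\pi_\infty\|_1\le Ce^{-ct}.\tag{9}$$

### A.3 Proof of (ii)

On $|x|\le N$, the exact outward and inward rates differ from their limits by at most

$$\frac{2u\|\pi_t-\pi_\infty\|_1}{\pi'_\infty(x)}\le Ce^{-ct}q^{-N}.$$

This is at most $1/2$ for $t\ge t_1:=C_1N$, with a suitable $C_1$. Decrease $\varepsilon_0$ so that $u\varepsilon_0\le1/2$. After time $t_1$, the perturbed rates then satisfy these bounds:

- at $1\le|x|\le N$, the outward rate is at most $b+1$ and the inward rate is at least $d-1$;
- at $0$, the total outward rate is at most $2$ and the emission rate is at most $1$.

Put $w(0)=0$ and $w(x)=\zeta^{|x|}$ for $x\ne0$. Since

$$(b+1)(\zeta-1)-(d-1)(1-\zeta^{-1})=-(\sqrt d-\sqrt b)^2+\zeta-\zeta^{-1},$$

the generator $\hat{\mathcal L}_t$ of the perturbed hidden jumps satisfies

$$\hat{\mathcal L}_tw\le-(\Gamma+1)w+2\zeta\qquad\text{on }|x|\le N.\tag{10}$$

Write $p_t=\tilde\pi_t^{\varepsilon,N}$. Let $k_t\le1$ be its mean emission rate and $j_t\ge0$ its discarded flux. Emission acts only where $w=0$, so

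$$\frac d{dt}p_t(w)=p_t(\hat{\mathcal L}_tw)+k_tp_t(w)+j_t\big(p_t(w)-\zeta^{N+1}\big)\le-\Gamma p_t(w)+2\zeta.$$

Consequently,

$$p_t(x\neq0)\le\frac{p_t(w)}\zeta\le\zeta^Ne^{-\Gamma(t-t_1)}+\frac2\Gamma.$$

For a sufficiently large $C$ and $t\ge CN$, (7) and (9) give $p_t(0)\ge1-\delta$ and $\pi'_t(0)\le3\delta$. The $\ell^1$ distance is therefore at least $2(1-4\delta)$.

### A.4 Proof of (iii)

Multiply the outward and inward rates at all $x<0$ by $1+\varepsilon$ whenever $A(t)\ge T_0$. Leave the other rates unchanged.

Let $\sigma_t$ be the unnormalized solution started from $\pi'_\infty$, with the limiting rates of Section A.1 perturbed in this way. For fixed $L$,

$$\tilde\pi^{\varepsilon,\infty}_{T_0+L}\longrightarrow\frac{\sigma_L}{\sigma_L(1)}\quad\text{in }\ell^1\text{ as }T_0\to\infty.\tag{11}$$

Indeed, the value at $T_0$ is $\pi'_{T_0}$, which converges by (9). The rates are uniformly bounded and converge at each state. Duhamel's formula and dominated convergence give (11).

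Split $\sigma_t=\sigma_t^++\sigma_t^-+\sigma_t^0$. The first two terms are the contributions of paths that have stayed strictly positive and strictly negative. The last is the contribution of paths that have visited $0$.

Summing $\ell\mathcal A=-\theta\ell$ over $g$ at $x\ge2$ gives

$$b/q+dq-b-d=-\theta.$$

The other root of this equation in $q$ is $q_*=1/(Qq)$, and $q_*<q$ by (7). The function $q^x-q_*^x$ vanishes at $0$. It is therefore a left eigenvector, with eigenvalue $-\theta$, of the walk on $x\ge1$ absorbed at $0$. It lies between two positive multiples of $\pi'_\infty(x)$. The negative side evolves in the same way, but $1+\varepsilon$ times faster. Hence

$$\sigma_t^+(1)\ge ce^{-\theta t},\qquad\sigma_t^-(1)\le Ce^{-(1+\varepsilon)\theta t},$$

and $\sigma_t^-(1)/\sigma_t(1)\to0$.

Inequality (10) holds on all of $\mathbb Z$ for the present rates, since the perturbation multiplies a negative drift by $1+\varepsilon$. Mass enters $\sigma^0$ only where $w=0$, and $\sigma_t(1)$ decays at rate at most $1$. Thus $\xi_t=\sigma^0_t(w)/\sigma_t(1)$ satisfies

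$$\xi_0=0,\qquad\dot\xi_t\le-\Gamma\xi_t+2\zeta.$$

This gives $\sigma_t^0(x\ne0)/\sigma_t(1)\le2/\Gamma\le\delta/2$.

For large $L$, the limit in (11) therefore assigns mass less than $\delta$ to $\{x<0\}$. By symmetry and (7), $\pi'_\infty(x<0)\ge1/2-\delta$. Their distance exceeds $1-4\delta$. Taking $T_0$ large and $t_\varepsilon=T_0+L$ proves (iii).

Finally, the gaps between emissions are independent and identically distributed. Their survival function $\rho_t(1)$ satisfies

$$e^{-\kappa t}\le\rho_t(1)\le\rho_t(h)=e^{-\theta t}.$$

The gaps are thus finite and have unbounded support. The Borel–Cantelli lemma gives the last assertion. ∎

## Appendix B. Proof of Theorem 3.3

Fix $s$ and condition throughout on $\mathcal Y_s$. Write $\|\cdot\|$ for the $L^2$ norm. In the projected model, let $P$ denote conditional expectation given $(\tilde X(s+\tau),\mathcal Y_{s+\tau})$.

**Lemma B.1.** *Let $\varphi\in L^2(\pi'_s)$ have mean zero, and put $\Phi=\varphi(\tilde X(s))$. Define*
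$$V=\|\Phi\|^2,\qquad D=\|\Phi-P\Phi\|^2,\qquad I=\|\mathbb E[\Phi\mid\mathcal Y_{s+\tau}]\|^2.$$
*Under the assumptions of Theorem 3.3, $V\le KD+4I$.*

*Proof.* Shift time so that $s=0$. By approximation, assume that $\varphi$ is bounded. Define

$$r_t(x')=\mathbb E[\Phi\mid\tilde X(t)=x',\mathcal Y_t].$$

This is a bounded function of $x'$ and the observed past. We evaluate it in both models, setting $\tilde R_t=r_t(\tilde X(t))$ and $R_t=r_t(X'(t))$. As in Cheeger's inequality, we work with $\psi(r)=r|r|$, which satisfies

$$\tfrac12(r-r')^2\le|\psi(r)-\psi(r')|\le2|r'|\,|r-r'|+(r-r')^2.\tag{12}$$

*Step 1: increments in the projected model.* Divide $[0,\tau]$ into intervals $[t_i,t_{i+1}]$ of length $\Delta$. Put $F=\tilde R_{t_i}$ and $G=\tilde R_{t_{i+1}}$. The pair consisting of $\tilde X(t)$ and the observed past is Markov, so

$$G=\mathbb E[F\mid\tilde X(t_{i+1}),\mathcal Y_{t_{i+1}}].$$

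Hence the numbers $D_i=\|F-G\|^2=\|F\|^2-\|G\|^2$ sum to $D$.

Let $E$ be the event that a reaction occurs in the interval. The variable $F-G$ is orthogonal to

$$|G|\operatorname{sgn}\big(r_{t_i}(\tilde X(t_{i+1}))-G\big).$$

On $E^c$, their product equals $|G|\,|F-G|$. Therefore

$$\mathbb E[|G|\,|F-G|;E^c]\le\mathbb E[|G|\,|F-G|;E].$$

By (5), $\mathbb E[F^2;E]\le\Lambda\Delta V$. Using (12), $|G|\le|F|+|F-G|$, and Cauchy–Schwarz, we obtain

$$\mathbb E|\psi(F)-\psi(G)|\le4\,\mathbb E[|F|\,|F-G|;E]+5D_i\le4\sqrt{\Lambda\Delta VD_i}+5D_i.\tag{13}$$

*Step 2: transfer to the full model.* The law of

$$\big(X'(t),X'(t+\Delta),Y|_{[0,t+\Delta]}\big)$$

differs from its projected counterpart by $O(\Delta^2)$ in total variation, uniformly in $t$. To see this, condition on $\mathcal Y_t$ and use (3). In either model, two or more reactions have probability $O(\Delta^2)$.

Consider a single reaction $j$ that changes $(X',Y)$, occurring at time $v$ from state $x'$. Up to factors $1+O(\Delta)$, its densities in the two models are

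$$\sum_{x''}\pi_t(x',x'')a_j(x',x'',y(t))\qquad\text{and}\qquad\pi'_t(x')\tilde a_j(x',v).$$

With no observed jump in $(t,v)$, equation (1) gives $\|\pi_{v^-}-\pi_t\|_1=O(\Delta)$. By the definition of $\tilde a_j$, the densities thus differ by $O(\Delta)$ in $\ell^1$. Integration over $v$ gives $O(\Delta^2)$. The remaining mass at each $x'$ corresponds to no change in $(X',Y)$, which proves the claim.

Since $r_t$ is bounded, (13) holds for the increments of $\psi(R_t)$ with an added $O(\Delta^2)$. Sum over the intervals, apply Cauchy–Schwarz, and let $\Delta\to0$. With (12), this gives

$$\|R_\tau-R_0\|^2\le8\sqrt{\Lambda\tau VD}+10D.\tag{14}$$

*Step 3: forgetting.* In the full model, consider the orthogonal projection

$$\Pi=\mathbb E[\,\cdot\mid X'(\tau),\mathcal Y_\tau]-\mathbb E[\,\cdot\mid\mathcal Y_\tau].$$

Assumption (4) gives $\|\Pi R_0\|^2\le V/4$. By (3), $\|\Pi R_\tau\|^2=V-D-I$. Thus (14) yields

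$$V-D-I\le\frac V2+16\sqrt{\Lambda\tau VD}+20D\le\frac{3V}4+(20+256\Lambda\tau)D.$$

Rearranging proves the lemma. ∎

For the projected network, the left side of (4) equals $V-D-I$. By the lemma, it is at most $(1-1/K)V$. Center $r_\tau$ under $\pi'_\tau$ and repeat the argument on the next interval, using the Markov property. After $\lceil K\log4\rceil$ intervals, the factor is at most $1/4$. This proves Theorem 3.3. ∎

## Appendix C. Proof of Theorem 3.4

We combine Lemma B.1 with a telescoping argument for logarithms of likelihood ratios, related to the entropy method of [8]. By (3), we may work entirely in the projected model. Put $\eta=\Lambda\tau\varepsilon^2$. The result is trivial for $\eta>1$, so assume $\eta\le1$.

*Step 1: likelihood ratios.* Write the perturbed propensities as $(1+\varepsilon c_j)\tilde a_j$, with $|c_j|\le1$. The likelihood ratio of the perturbed process is the mean-one martingale

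$$L_t=\exp\Big(-\varepsilon\int_0^t\sum_jc_j\tilde a_j\,ds\Big)\prod_{\text{reactions up to }t}(1+\varepsilon c_j).$$

Its square equals $\exp(\varepsilon^2\int_0^t\sum_jc_j^2\tilde a_j\,ds)$ times the likelihood ratio for the propensities $(1+\varepsilon c_j)^2\tilde a_j$. Also, $x-\log(1+x)\le x^2$ for $|x|\le1/2$. Consequently,

$$\mathbb E\big[(L_{t+v}/L_t)^2\mid\text{path up to }t\big]\le e^{\Lambda\varepsilon^2v},\qquad-\mathbb E\log L_t\le\Lambda\varepsilon^2t.\tag{15}$$

In this appendix, set

$$r_t(x')=\mathbb E[L_t\mid\tilde X(t)=x',\mathcal Y_t],\quad m_t=\pi'_t(r_t),\quad v_t=\pi'_t(r_t^2),\quad U_t=1-\frac{m_t^2}{v_t}.$$

Bayes' formula gives $\tilde\pi^\varepsilon_t=r_t\pi'_t/m_t$. By Cauchy–Schwarz,

$$\|\pi'_t-\tilde\pi_t^\varepsilon\|_1^2\le\min\{4,\,v_t/m_t^2-1\}\le5U_t.\tag{16}$$

Jensen's inequality, (15), and $v_t\ge m_t^2$ give

$$-\Lambda\varepsilon^2t\le\mathbb E\log m_t\le0,\qquad-2\Lambda\varepsilon^2t\le\mathbb E\log v_t\le\Lambda\varepsilon^2t.\tag{17}$$

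*Step 2: one interval.* Condition on $\mathcal Y_t$, and let $P$ be as in Appendix B with $s=t$. Put

$$F=\frac{r_t(\tilde X(t))}{\sqrt{v_t}},\qquad G=F\Big(\frac{L_{t+\tau}}{L_t}-1\Big),\qquad D=\|F-PF\|^2.$$

Then $\|F\|=1$, $F\perp G$, and $\|G\|^2\le e^\eta-1\le2\eta$. The Markov property gives

$$P(F+G)=\frac{r_{t+\tau}(\tilde X(t+\tau))}{\sqrt{v_t}}.$$

Let $\hat v=v_{t+\tau}/v_t$ and $\hat m=m_{t+\tau}/m_t$. Then $\mathbb E\hat m=1$, and

$$\mathbb E\hat v=\|F+G\|^2-\|(F-PF)+(G-PG)\|^2\le1+4\eta-D/2.$$

Define $H_v=\mathbb E(\sqrt{\hat v}-1)^2$ and $H_m=\mathbb E(\sqrt{\hat m}-1)^2$. The inequality $\log x\le x-1-(\sqrt x-1)^2$ yields

$$D/2+H_v\le4\eta-\mathbb E\log\hat v,\qquad H_m\le-\mathbb E\log\hat m.\tag{18}$$

Apply Lemma B.1 to $\Phi=F-\bar m$, where $\bar m=m_t/\sqrt{v_t}\le1$. Here $V=U_t$, and

$$\mathbb E[\Phi\mid\mathcal Y_{t+\tau}]=\bar m(\hat m-1)-\mathbb E[G\mid\mathcal Y_{t+\tau}].$$

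Note that $\bar m\hat m\le\sqrt{\hat v}$. If $\hat v\le4$, then $\bar m^2(\sqrt{\hat m}+1)^2\le(\sqrt2+1)^2<6$. If $\hat v>4$, then $\bar m^2(\hat m-1)^2\le\hat v\le4(\sqrt{\hat v}-1)^2$. In both cases,

$$\bar m^2(\hat m-1)^2\le6(\sqrt{\hat m}-1)^2+4(\sqrt{\hat v}-1)^2.$$

Hence $I\le12H_m+8H_v+4\eta$. The lemma and (18), with $2K\ge32$, now give

$$U_t\le(8K+16)\eta-2K\,\mathbb E[\log\hat v\mid\mathcal Y_t]-48\,\mathbb E[\log\hat m\mid\mathcal Y_t].\tag{19}$$

*Step 3: summation.* Take expectations in (19) and sum over $t=s+k\tau$, where $0\le s<\tau$ and $0\le k<n$. The logarithms telescope. By (17) and $s+n\tau\le2n\tau$,

$$\mathbb E\log\frac{v_s}{v_{s+n\tau}}\le5n\eta,\qquad\mathbb E\log\frac{m_s}{m_{s+n\tau}}\le2n\eta.$$

Therefore

$$\sum_{k=0}^{n-1}\mathbb EU_{s+k\tau}\le(18K+112)n\eta\le20Kn\eta.$$

For $T\ge\tau$, integrate over $s$ and choose $n=\lceil T/\tau\rceil\le2T/\tau$. Then (16) gives $\mathcal E_T^2\le200K\eta$. For $T<\tau$, the inequality $U_t\le\log(v_t/m_t^2)$ and (17) give $\mathcal E_T^2\le15\eta$. ∎

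## Appendix D. Proofs of Lemma 3.2 and Theorem 3.5

*Proof of Lemma 3.2.* Condition on $\mathcal Y_s$, and let $\varphi$ be a function of the whole hidden state with $\pi_s(\varphi)=0$. Construct the next interval of length $t_0$ using an independent coin. With probability $p$, the coin produces no observed jump and draws $X(s+t_0)$ from $\chi$.

The expectation of $\varphi(X(s))$ given the coin, $X(s+t_0)$ and $\mathcal Y_{s+t_0}$ vanishes on this outcome. Jensen's inequality gives

$$\big\|\mathbb E[\varphi(X(s))\mid X(s+t_0),\mathcal Y_{s+t_0}]\big\|^2\le(1-p)\pi_s(\varphi^2).$$

Center the resulting function and iterate $\lceil(\log4)/p\rceil$ times. Conditioning at the end on $X'$ in place of $X$ can only reduce the variance. ∎

*Proof of Theorem 3.5.* Let $n\ge3$ be odd. The hidden state consists of a position $X'=x\in\mathbb Z/n\mathbb Z$ and a direction $v\in\{-1,1\}$. The position jumps by $v$ at rate $n$, and the direction flips at rate $1$. Jumps between $n-1$ and $0$ count as separate reactions. The initial distribution is uniform, and $Y$ is constant.

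We first verify Lemma 3.2 uniformly in $n$. With probability bounded below independently of $n$, the interval $[0,1]$ contains exactly one flip and $H\ge n$ position jumps. Given this event and $H$, the number $H'$ of jumps before the flip is uniform on $\{0,\dots,H\}$. Since $n$ is odd, the displacement $v(2H'-H)$ takes each residue with probability at least $1/(2n)$.

During $[1,2]$, a uniform position remains uniform and independent of the direction. The direction takes each value at time $2$ with probability at least $(1-e^{-2})/2$. Lemma 3.2 therefore gives an absolute forgetting time $\tau_0$, valid also for the whole hidden state.

The projected network jumps left and right at rate $n/2$ each. Put $\omega=2\pi/n$. The function $f(x)=\cos\omega x$ is an eigenfunction of its symmetric generator, with eigenvalue $-\lambda$, where

$$\lambda=n(1-\cos\omega)\le2\pi^2/n.$$

Every projected forgetting time is thus at least $(\log2)/\lambda\ge cn$.

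Next, perturb the projected rates for $x\to x\pm1$ to $\frac n2(1\mp\varepsilon\sin\omega x)$. The perturbed filter converges to a stationary distribution $\hat\pi$. Testing stationarity against $f$ gives

$$\tan(\omega/2)\,\hat\pi(f)=\varepsilon\,\hat\pi(\sin^2\omega x).$$

Let $e_*$ be the $\ell^1$ distance from $\hat\pi$ to the uniform distribution. Then $\hat\pi(f)\le e_*$ and $\hat\pi(\sin^2\omega x)\ge1/2-e_*$. Since $\tan(\omega/2)\le6/n$,

$$\lim_{T\to\infty}\mathcal E_T=e_*\ge\frac{n\varepsilon}{12+2n\varepsilon}\ge\frac1{14}\min\{1,n\varepsilon\}.$$

Given $\Lambda\tau\ge3\tau_0$, choose the largest odd $n\le\Lambda\tau/\tau_0$ and multiply all rates by $\tau_0/\tau$. The resulting network satisfies (5), has forgetting time $\tau$, and has $n\ge\Lambda\tau/(3\tau_0)$. This proves (i) and (ii).

For (iii), take $X'=X$, so that the projected and full processes coincide. Then (4) directly gives $V-D-I\le V/4$, and the conclusion of Lemma B.1 holds with $K=84$. The total propensity is at most $2\Lambda$. Appendix C, with these constants, gives the bound $C\sqrt{\Lambda\tau}\,\varepsilon$. ∎
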